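\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\hE}{\widehat{\mathrm{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\heps}{\widehat{\varepsilon}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\TP}{\widehat{\mathrm{TP}}}
\newcommand{\TM}{\widehat{\mathrm{TM}}}
\newcommand{\TR}{\widehat{\mathrm{TR}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
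\DeclareMathOperator{\ave}{ave}

\title{\bf A Short Proof of Corrected Limit Theorems for Profile and Globe Tests of Mean Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Zhang, Liu, Yuen and Liu (2019) proposed profile and globe tests for the mean surfaces of two bivariate functional samples. They stated that each statistic is asymptotically chi-square under the null hypothesis and diverges under every alternative. We show by an example satisfying all their assumptions that both statements are false in general, and we give a short, elementary proof of corrected statements. We assume fixed truncation levels, simple retained eigenvalues, positive score variances, bounded fourth moments, comparable sample sizes, and continuous means and covariances. The grid may be refined at any rate. The null limit is then a weighted sum of chi-squares, and it is the stated chi-square law exactly when the retained scores are uncorrelated. The statistic diverges if the mean difference has a nonzero retained projection, and under a root-$n$ condition on the design only then. Finally, under the same assumptions, a modified globe statistic has both of the properties originally stated.
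\end{abstract}

\noindent{\it Keywords:} Bivariate functional data; Chi-square mixture; Globe test; Marginal principal components; Profile test.

\section{INTRODUCTION}\label{sec1}

A bivariate functional observation is a random surface $X(s,t)$ whose arguments play different roles, such as age and calendar year for mortality, or station and day for precipitation. Given two samples of surfaces, one may ask whether their means agree everywhere, or along the profile at a fixed $t^*$.

\citet{Y19}, hereafter YZLYL, proposed a globe test for the first question and a profile test for the second; see also \citet{Yang18}. Both tests project the difference of the sample means on directions obtained by marginal functional principal component analysis (FPCA), and add the squares of the studentized projections. The main result of YZLYL, their Theorem 2, states that the globe statistic has a chi-square null limit and tends to infinity under every alternative. Their Theorem 1 states the same for the profile statistic. \emph{Neither theorem is true as printed, so neither can be proved at its stated strength.} Each studentized projection is asymptotically standard normal under the null hypothesis, but different projections can be correlated. Moreover, a mean difference can be orthogonal to all the retained directions.

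For samples of curves, the closest results are those of \citet[Chapter 5]{HK12} and \citet{HKR13}. They project on eigenfunctions of the full pooled covariance operator, which makes the projections uncorrelated. They obtain a chi-square limit, and consistency when the mean difference is not orthogonal to the retained eigenfunctions (Theorems 3.3 and 3.4 in the arXiv version of the latter paper). \citet{F14} let the number of projections grow, and \citet{KL23} use a Hotelling statistic for sparse multivariate curves.

For surfaces, marginal FPCA and convergence rates for its estimators were developed by \citet{CDM17}. \citet{LC18} stressed that scores on products of marginal eigenfunctions need not be uncorrelated, and introduced weak separability to describe when they are. Thus both obstacles are known in related settings. The theorems for curves do not cover the present statistics, whose directions come from two nested eigenproblems solved on a grid.

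Our proof rests on one observation. Once the data are read as step functions, every covariance estimate in the procedure is the average of a bilinear map over the residuals. A single estimate for such averages handles the grid, the centring, both FPCA stages and the denominators. It allows the bilinear map to depend on the data, so the second stage costs no more than the first. The other two steps are standard, and we reprove them in a few lines: the eigenvector inequality of \citet[Lemmas 4.2 and 4.3]{Bosq00}, and the replacement of estimated directions by their limits, as in \citet{HKR13}.

The paper makes three contributions. First, it proves the corrected theorems from the Cauchy--Schwarz and Markov inequalities, the spectral theorem with the min--max principle, and the central limit theorem in $\mathbb R^d$. It needs no weak convergence in a function space, no expansion of eigenfunctions and no uniform convergence of estimators. (The proofs of YZLYL are in a supplement that was not available to us, so we make no line-by-line comparison.) We drop their expansion assumptions on the means, and the limits need no grid rate. We add continuity of the means and covariances and, for profiles, positivity of the score variances. Second, it gives one example that refutes both halves of both printed theorems. Third, under the same assumptions, it modifies the globe statistic so that both printed conclusions hold.

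Section \ref{sec2} fixes notation. Sections \ref{sec3} and \ref{sec4} state the results for the profile and globe tests. Section \ref{sec5} contains the examples and Section \ref{sec6} a brief discussion. The proofs are in the Supplementary Material at the end of this paper.

\section{MODEL AND DATA STRUCTURE}\label{sec2}

Let $\cS=\cT=[0,1]$. For $m=1,2$, let $X_1^{(m)},\dots,X_{n_m}^{(m)}$ be independent copies of a jointly measurable process
\[
X^{(m)}(s,t)=\mu_m(s,t)+\eps^{(m)}(s,t),
\]
where $\eps^{(m)}$ has mean zero and covariance function $C^{(m)}$. The two samples are independent. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the $L^2$ inner product and norm on the interval or the square, and $(f\otimes g)(s,t)=f(s)g(t)$. Put
\[
\Delta=\mu_1-\mu_2,\qquad n=n_1+n_2,\qquad \kappa=\frac{n_1n_2}{n},\qquad w_1=\frac{n_2}{n},\qquad w_2=\frac{n_1}{n},
\]
so that $w_m=\kappa/n_m$.

The surfaces are recorded on an equidistant grid $(s_l,t_h)$, $l\le N$, $h\le M$, with $s_l\in[(l-1)/N,l/N]$ and $t_h\in[(h-1)/M,h/M]$. For a surface $x$, let $x^\#$ be the step function equal to $x(s_l,t_h)$ on the corresponding cell. An average over the grid is then exactly an integral of step functions. The observed mean difference and the residuals are
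\[
D=(\overline X^{(1)}-\overline X^{(2)})^\#,\qquad \heps_i^{(m)}=(X_i^{(m)}-\overline X^{(m)})^\# .
\]
With $\theta=\lim n_1/n$, define the pooled expectation and its sample version by
\[
\E f(\eps)=(1-\theta)\E f(\eps^{(1)})+\theta\,\E f(\eps^{(2)}),\qquad
\hE f(\heps)=\sum_{m=1}^2\frac{w_m}{n_m}\sum_{i=1}^{n_m}f(\heps_i^{(m)}).
\]
Thus $\eps$ is a mixture of the two noise processes.

For the profile test we fix $t^*$, and the curves $X_i^{(m)}(\cdot,t^*)$ are recorded at $s_1,\dots,s_N$. The same definitions, applied to these curves, give $\Delta_*$, $D_*$, $\eps_*$ and $\heps_*$. The two testing problems are
\[
H_0^{\cS}:\|\Delta_*\|=0\ \text{ vs. }\ H_1^{\cS}:\|\Delta_*\|>0,\qquad
H_0:\|\Delta\|=0\ \text{ vs. }\ H_1:\|\Delta\|>0 .
\]

For a $d\times d$ correlation matrix $R$, let $Q_R=Z^{\top}RZ$ with $Z\sim N(0,I_d)$. It has the law of the squared length of an $N(0,R)$ vector, that is, of a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $R$.

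\section{Profile test and its limit}\label{sec3}

The pooled marginal covariance and its estimator are
\[
G_{\cS}(s,u)=\E\int\eps(s,t)\eps(u,t)\,dt,\qquad
\widehat G_{\cS}(s,u)=\hE\int\heps(s,t)\heps(u,t)\,dt .
\]
Let $(\nu_j,\psi_j)$ and $(\widehat\nu_j,\widehat\psi_j)$ be their eigenvalues, in decreasing order, and orthonormal eigenfunctions. Since $\widehat G_{\cS}$ is constant on cells, its eigenproblem for positive eigenvalues is the usual matrix eigenproblem on the grid. Fix $J\ge1$, and for $j,j'\le J$ put
\[
\Sigma^*_{jj'}=\E\ip{\eps_*}{\psi_j}\ip{\eps_*}{\psi_{j'}},\qquad
\widehat\Sigma^*_{jj'}=\hE\ip{\heps_*}{\widehat\psi_j}\ip{\heps_*}{\widehat\psi_{j'}} .
\]
In this notation, the profile statistic of YZLYL is
\[
\TP(t^*)=\kappa\sum_{j=1}^J\frac{\ip{D_*}{\widehat\psi_j}^2}{\widehat\Sigma^*_{jj}} .
\]
Here and below, a statistic is set to zero if a denominator or a retained estimated eigenvalue vanishes. Under the hypotheses of our theorems, this event has probability tending to zero.

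\begin{assumption}\label{A}
The functions $\mu_m$ and $C^{(m)}$ are continuous, $m=1,2$.
\end{assumption}
\begin{assumption}\label{B}
$\sup_{s,t}\E\{\eps^{(m)}(s,t)^4\}<\infty$, $m=1,2$.
\end{assumption}
\begin{assumption}\label{C}
As $n\to\infty$, we have $N,M\to\infty$ and $n_1/n\to\theta\in(0,1)$.
\end{assumption}
\begin{assumption}\label{D}
$\nu_1>\dots>\nu_J>\nu_{J+1}$.
\end{assumption}

Assumptions \ref{B}--\ref{D} follow from Assumptions 1 and 3--5 of YZLYL. Assumption \ref{A} is not on their list, although it follows from their Assumption 3 by dominated convergence when the sample paths are continuous. Some condition must link grid values to integrals. Indeed, take $s_l=l/N$ and $\mu_1=\mu_2=0$, and reset the noise to zero at rational $s$. This affects none of their assumptions, but makes every observation zero.

To keep track of errors, let
\[
h_n^2=\max_m\sup_{|s-s'|\le 1/N,\ |t-t'|\le 1/M}\E\{X^{(m)}(s,t)-X^{(m)}(s',t')\}^2,
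\]
\[
r_n=n^{-1/2}+N^{-1}+h_n+|n_1/n-\theta| .
\]
Assumptions \ref{A} and \ref{C} give $r_n\to0$, by uniform continuity.

\begin{theorem}\label{thm1}
Suppose that Assumptions \ref{A}--\ref{D} hold and that $\Sigma^*_{jj}>0$ for $j\le J$. Let $R^*$ be the correlation matrix of $\Sigma^*$.
\begin{enumerate}[(a)]
\item Under $H_0^{\cS}$, $\TP(t^*)\dto Q_{R^*}$. This limit is $\chi_J^2$ if and only if $R^*=I$.
\item For any $\Delta$, $\TP(t^*)/\kappa\pto\sum_{j\le J}\ip{\Delta_*}{\psi_j}^2/\Sigma^*_{jj}$. If this limit is positive, then $\TP(t^*)\pto\infty$.
\item If the limit in (b) is zero and $r_n=O(n^{-1/2})$, then $\TP(t^*)=O_p(1)$.
\end{enumerate}
\end{theorem}

For $j\ne j'$, marginal FPCA makes the integral of $\Sigma^*_{jj'}$ over $t^*$ vanish, but not its value at a given $t^*$. This is why $R^*$ appears. The rate condition in (c) holds if the processes are Lipschitz in root mean square, $n_1/n-\theta=O(n^{-1/2})$, and $n=o(\min\{N,M\}^2)$ as in YZLYL.

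\section{Globe test and its limit}\label{sec4}

For a surface $x$ and a curve $\psi$, write $x[\psi](t)=\int x(s,t)\psi(s)\,ds$. The second FPCA stage uses the kernels
\[
G_{\cT,j}=\E\{\eps[\psi_j]\otimes\eps[\psi_j]\},\qquad
\widehat G_{\cT,j}=\hE\{\heps[\widehat\psi_j]\otimes\heps[\widehat\psi_j]\},
\]
with ordered eigenpairs $(\nu_{jk},\phi_{jk})$ and $(\widehat\nu_{jk},\widehat\phi_{jk})$. Fix $K_1,\dots,K_J\ge1$, and let $a$ and $b$ range over the $d=\sum_jK_j$ pairs $(j,k)$ with $j\le J$ and $k\le K_j$. Put $\varphi_{jk}=\psi_j\otimes\phi_{jk}$, $\widehat\varphi_{jk}=\widehat\psi_j\otimes\widehat\phi_{jk}$, and
\[
\Sigma_{ab}=\E\ip{\eps}{\varphi_a}\ip{\eps}{\varphi_b},\qquad
\widehat\Sigma_{ab}=\hE\ip{\heps}{\widehat\varphi_a}\ip{\heps}{\widehat\varphi_b}.
\]
Let $R$ and $\widehat R$ be the corresponding correlation matrices. The globe statistic is
\[
\TM=\kappa\sum_a\frac{\ip{D}{\widehat\varphi_a}^2}{\widehat\Sigma_{aa}} .
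\]
We need one more condition, which follows from Assumption 6 of YZLYL.

\begin{assumption}\label{E}
$\nu_{j1}>\dots>\nu_{jK_j}>\nu_{j,K_j+1}$ for each $j\le J$.
\end{assumption}

\begin{theorem}\label{thm2}
Suppose that Assumptions \ref{A}--\ref{E} hold.
\begin{enumerate}[(a)]
\item Under $H_0$, $\TM\dto Q_R$. This limit is $\chi_d^2$ if and only if $R=I$, that is, if and only if $\Sigma_{(j,k),(j',k')}=0$ whenever $j\ne j'$.
\item For any $\Delta$, $\TM/\kappa\pto\sum_{j\le J}\sum_{k\le K_j}\ip{\Delta}{\varphi_{jk}}^2/\nu_{jk}$. If this limit is positive, then $\TM\pto\infty$.
\item If the limit in (b) is zero and $r_n=O(n^{-1/2})$, then $\TM=O_p(1)$.
\end{enumerate}
\end{theorem}

The chi-square limit is therefore correct when $J=1$. It is also correct when the pooled noise is weakly separable in the sense of \citet{LC18}, that is, when $\eps=\sum\beta_{pq}f_p\otimes g_q$ with orthonormal bases $\{f_p\}$, $\{g_q\}$ and uncorrelated $\beta_{pq}$. In that case $G_{\cS}$ is diagonal in $\{f_p\}$, so each retained $\psi_j$ is some $\pm f_p$. Then $G_{\cT,j}$ is diagonal in $\{g_q\}$, so each retained $\phi_{jk}$ is some $\pm g_q$. Up to sign, the retained scores are thus distinct members of the family $\{\beta_{pq}\}$.

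To recover both printed conclusions in general, we change the statistic. We add a term that is negligible under $H_0$ and diverges under $H_1$. This is the power enhancement idea of \citet{FLY15}; see \citet{T15} for a related device in FPCA. We then calibrate with the estimated null law. Writing $F_R$ for the distribution function of $Q_R$, so that $F_I$ is that of $\chi^2_d$, define
\[
T^+=\TM+\frac{\sqrt\kappa\,\|D\|^2}{\hE\|\heps\|^2},\qquad
\TR=F_I^{-1}\{F_{\widehat R}(T^+)\}.
\]

\begin{theorem}\label{thm3}
Under Assumptions \ref{A}--\ref{E}, $\TR\dto\chi_d^2$ under $H_0$, and $\TR\pto\infty$ under every fixed alternative in $H_1$. The matrix $R$ may be singular.
\end{theorem}

\begin{remark}\label{rem1}
The formulas of YZLYL for the globe test differ from ours in three small ways. Their score variances have divisor $n_m-1$. Their formula (7) for the score curves centres at the true mean, and it uses a Riemann sum that omits $s_1$. Theorems \ref{thm2} and \ref{thm3} hold with any of these conventions.
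\end{remark}

\begin{remark}\label{rem2}
In practice, YZLYL take $J$ and $K_j$ to be the smallest numbers of components explaining more than 90\% of the variance. If no population cumulative fraction equals the threshold, these choices agree with their population counterparts with probability tending to one. The theorems then apply with the population values.
\end{remark}

\section{Examples}\label{sec5}

\begin{example}\label{eg1}
\emph{Failure of the printed theorems.} Let $e_j(s)=\sqrt2\sin(j\pi s)$, $j\ge1$. Let $c_{11}=2$, $c_{22}=1$, and $c_{jk}=10^{-j-k}$ otherwise. Let $\zeta_{jk}$ be symmetric random signs, independent except within the pair $(\zeta_{11},\zeta_{22})$, which has correlation $\rho\in(0,1]$. In both populations, take
\[
\eps=\sum_{j,k\ge1}c_{jk}\zeta_{jk}\,e_j\otimes e_k .
\]
Let $\mu_1=\delta\,e_3\otimes e_3$, $\mu_2=0$, $n_1=n_2$ and $N=M=n$. Since $\sum(j+k)c_{jk}<\infty$, the paths are bounded and Lipschitz with nonrandom constants. Hence $r_n=O(n^{-1/2})$.

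The two correlated signs share neither index, so
\[
G_{\cS}=\sum_j\Big(\sum_kc_{jk}^2\Big)e_j\otimes e_j,\qquad
G_{\cT,j}=\sum_kc_{jk}^2\,e_k\otimes e_k .
\]
Here $4<\nu_1<4.001$, $1<\nu_2<1.001$, $\nu_j=100^{-j}/99$ for $j\ge3$, and $\psi_j=e_j$. Each $G_{\cT,j}$ also has distinct positive eigenvalues, and $\mu_1=\delta\varphi_{33}$. Thus all seven assumptions of YZLYL hold, as do Assumptions \ref{A}--\ref{E}.

The first eigenvalue of $G_{\cS}$ explains less than 81\% of the variance, and the first two explain more than 99\%. The first eigenvalue of each of $G_{\cT,1}$ and $G_{\cT,2}$ explains more than 99\%. So the 90\% rule gives $J=2$ and $K_1=K_2=1$. The retained surfaces are $e_1\otimes e_1$ and $e_2\otimes e_2$, with scores $2\zeta_{11}$ and $\zeta_{22}$. If $\delta=0$, Theorem \ref{thm2}(a) gives
\[
\TM\dto(1+\rho)Z_1^2+(1-\rho)Z_2^2,
\]
which is not $\chi_2^2$. For $\rho=1$, the nominal 5\% test has limiting size $P(2\chi_1^2>5.991)\approx0.083$. If $\delta\ne0$, then $H_1$ holds, but $\TM=O_p(1)$ by Theorem \ref{thm2}(c).

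For the profile test at $t^*=1/4$, we have $\Sigma^*_{12}=2\rho\,e_1(1/4)e_2(1/4)=2\sqrt2\rho\ne0$ and $\Delta_*=\delta e_3$. By Theorem \ref{thm1}, the null limit is not $\chi_2^2$, and $\TP(1/4)=O_p(1)$ for every $\delta$.
\end{example}

\begin{example}\label{eg2}
\emph{The simulation designs of YZLYL.} With independent coefficients, both designs have $G_{\cS}(s,u)=\alpha s^2u^2+\beta s^3u^3$ for some $\alpha,\beta>0$. Its trace is $\alpha/5+\beta/7$, and its quadratic form at the unit vector $\sqrt5s^2$ is $\alpha/5+5\beta/36$. The first eigenvalue therefore explains at least $35/36$ of the variance. The 90\% rule gives $J=1$, where the chi-square limit is correct. This is consistent with the good large-sample sizes that they report.
\end{example}

\section{Discussion}\label{sec6}

The limit theory of the two tests reduces to one estimate for bilinear averages and the multivariate central limit theorem. No grid rate is needed under the null hypothesis, because the discretized means cancel exactly and the discretized noise remains centred.

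When $J\ge2$, chi-square critical values for the original statistics require uncorrelated scores, which marginal FPCA does not ensure. The statistic $\TR$ avoids this requirement. Our results concern fixed truncation levels and fixed alternatives, and we have not studied $\TR$ in finite samples.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\subsection*{Three lemmas}

Assumptions \ref{A}--\ref{C} are in force. Lemmas \ref{lem1} and \ref{lem3} apply both to surfaces, with $H=L^2([0,1]^2)$, and to profiles, with $H=L^2[0,1]$ and the subscript $*$ omitted. In either case $\E\|\eps^{(m)}\|^4<\infty$ by Jensen's inequality, and the definition of $h_n$ gives
\begin{equation}\label{grid}
\|\mu_m^\#-\mu_m\|^2+\E\|\eps^{(m)\#}-\eps^{(m)}\|^2=\E\|X^{(m)\#}-X^{(m)}\|^2\le h_n^2 .
\end{equation}
We use repeatedly that $\E\|\sum Y_i\|^2=\sum\E\|Y_i\|^2$ for independent, centred, square integrable elements $Y_i$ of a separable Hilbert space. For a bilinear map $B$, let $\|B\|=\sup\{\|B(x,y)\|:\|x\|,\|y\|\le1\}$.

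\begin{lemma}\label{lem1}
Let $B$ and $\widehat B$ be bounded bilinear maps from $H\times H$ to a separable Hilbert space. Let $B$ be fixed, and let $\widehat B$ depend on the data, with $\|\widehat B-B\|=O_p(r_n)$. Then
\[
\|\hE\widehat B(\heps,\heps)-\E B(\eps,\eps)\|=O_p(r_n).
\]
\end{lemma}

\begin{proof}
The weights $w_m$ are within $r_n$ of their limits, so it suffices to treat one sample. Drop the superscript $m$, and write $\ave$ for the average over $i\le n_m$. With $u_i=\eps_i^\#-\eps_i$ we have $\heps_i-\eps_i=(u_i-\bar u)-\bar\eps$. By \eqref{grid},
\begin{equation}\label{res}
\E\ave\|\heps_i-\eps_i\|^2=\E\ave\|u_i-\bar u\|^2+\E\|\bar\eps\|^2\le h_n^2+\E\|\eps_1\|^2/n_m=O(r_n^2).
\end{equation}
In particular $\ave\|\heps_i\|^2$, like $\ave\|\eps_i\|^2$, is $O_p(1)$. By bilinearity,
\[
\|\widehat B(\heps_i,\heps_i)-B(\eps_i,\eps_i)\|\le\|\widehat B-B\|\,\|\heps_i\|^2+\|B\|\,\|\heps_i-\eps_i\|\,(\|\heps_i\|+\|\eps_i\|).
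\]
The average of the right side is $O_p(r_n)$ by \eqref{res} and Cauchy--Schwarz. Finally, the $B(\eps_i,\eps_i)$ are independent and identically distributed, so their average estimates $\E B(\eps_1,\eps_1)$ with mean squared error at most $\|B\|^2\E\|\eps_1\|^4/n_m=O(r_n^2)$.
\end{proof}

\begin{lemma}[cf.\ \citealp{Bosq00}]\label{lem2}
Let $G$ and $\widehat G$ be symmetric nonnegative definite kernels in $L^2([0,1]^2)$, with $j$th eigenvalues $\nu,\widehat\nu$ and corresponding unit eigenfunctions $e,\widehat e$, signed so that $\ip{\widehat e}{e}\ge0$. Suppose that $\nu$ is simple, at distance $\gamma>0$ from the rest of the spectrum of $G$. Then
\[
|\widehat\nu-\nu|\le\|\widehat G-G\|,\qquad \|\widehat e-e\|\le2\sqrt2\,\|\widehat G-G\|/\gamma .
\]
\end{lemma}

\begin{proof}
The $L^2$ norm of a kernel bounds its operator norm, so the min--max principle gives the first inequality. Let $c=\ip{\widehat e}{e}\in[0,1]$. Expanding $\widehat e$ in an eigenbasis of $G$ gives
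\[
\gamma\sqrt{1-c^2}\le\|(G-\nu)\widehat e\|=\|(G-\widehat G)\widehat e+(\widehat\nu-\nu)\widehat e\|\le2\|\widehat G-G\| .
\]
Now use $\|\widehat e-e\|^2=2(1-c)\le2(1-c^2)$.
\end{proof}

None of the statistics depends on the signs of the estimated eigenfunctions, so we always choose them as in Lemma \ref{lem2}.

\begin{lemma}\label{lem3}
Let $f_1,\dots,f_d\in H$ be fixed unit vectors, and let $\widehat f_a$ be random unit vectors with $\|\widehat f_a-f_a\|=O_p(r_n)$. Put
\[
\Sigma_{ab}=\E\ip{\eps}{f_a}\ip{\eps}{f_b},\qquad
\widehat\Sigma_{ab}=\hE\ip{\heps}{\widehat f_a}\ip{\heps}{\widehat f_b},\qquad
T=\kappa\sum_a\frac{\ip{D}{\widehat f_a}^2}{\widehat\Sigma_{aa}} .
\]
Suppose that all $\Sigma_{aa}>0$, and let $R$ be the correlation matrix of $\Sigma$. Then $\widehat\Sigma\pto\Sigma$, and:
\begin{enumerate}[(a)]
\item if $\|\Delta\|=0$, then $T\dto Q_R$, which is $\chi_d^2$ if and only if $R=I$;
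\item $T/\kappa\pto\sum_a\ip{\Delta}{f_a}^2/\Sigma_{aa}$;
\item if the limit in (b) is zero and $r_n=O(n^{-1/2})$, then $T=O_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem1} to $B(x,y)=\ip{x}{f_a}\ip{y}{f_b}$ and $\widehat B(x,y)=\ip{x}{\widehat f_a}\ip{y}{\widehat f_b}$. This gives $\widehat\Sigma\pto\Sigma$.

Let $W=\sqrt\kappa\,(\bar\eps^{(1)}-\bar\eps^{(2)})$, so that $\sqrt\kappa D=\sqrt\kappa\Delta^\#+W^\#$. Since $\kappa/n_m=w_m$, independence and \eqref{grid} give $\E\|W\|^2=O(1)$ and $\E\|W^\#-W\|^2\le h_n^2$. Hence, by Cauchy--Schwarz,
\begin{equation}\label{key}
\sqrt\kappa\,\ip{D}{\widehat f_a}=\sqrt\kappa\,\ip{\Delta^\#}{\widehat f_a}+\ip{W}{f_a}+o_p(1).
\end{equation}
The central limit theorem in $\mathbb R^d$, applied to each of the two independent samples, gives $(\ip{W}{f_a})_{a\le d}\dto N(0,\Sigma)$.

If $\|\Delta\|=0$, then $\Delta$ vanishes everywhere by continuity, so $\Delta^\#=0$. Then \eqref{key} and Slutsky's lemma give $T\dto Q_R$. Clearly $Q_I\sim\chi_d^2$. Conversely,
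\[
\operatorname{var}(Q_R)=2\tr R^2=2d+2\sum_{a\ne b}R_{ab}^2
\]
equals the variance $2d$ of $\chi_d^2$ only if $R=I$. This proves (a).

For general $\Delta$, \eqref{grid} gives $\ip{\Delta^\#}{\widehat f_a}=\ip{\Delta}{f_a}+O_p(r_n)$. So \eqref{key} yields $\ip{D}{\widehat f_a}=\ip{\Delta}{f_a}+O_p(r_n)$, which proves (b) and (c).
\end{proof}

\subsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm1}]
The bilinear map $B(x,y)(s,u)=\int x(s,t)y(u,t)\,dt$ has norm at most one. Lemma \ref{lem1} with $\widehat B=B$ gives $\|\widehat G_{\cS}-G_{\cS}\|=O_p(r_n)$. By Lemma \ref{lem2} and Assumption \ref{D},
\begin{equation}\label{psi}
\|\widehat\psi_j-\psi_j\|=O_p(r_n),\qquad j\le J .
\end{equation}
Apply Lemma \ref{lem3} to the profiles with $f_j=\psi_j$, and note that $\kappa\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The bound \eqref{psi} used only Assumptions \ref{A}--\ref{D}. For a unit vector $\psi$, let $B_\psi(x,y)=x[\psi]\otimes y[\psi]$. Since $\|x[f]\|\le\|x\|\,\|f\|$ for every curve $f$,
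\[
\|B_{\widehat\psi_j}-B_{\psi_j}\|\le2\|\widehat\psi_j-\psi_j\|=O_p(r_n).
\]
Lemma \ref{lem1} gives $\|\widehat G_{\cT,j}-G_{\cT,j}\|=O_p(r_n)$. By Lemma \ref{lem2} and Assumption \ref{E},
\[
\|\widehat\varphi_{jk}-\varphi_{jk}\|\le\|\widehat\psi_j-\psi_j\|+\|\widehat\phi_{jk}-\phi_{jk}\|=O_p(r_n).
\]
Moreover, $\Sigma_{(j,k),(j,k')}=\ip{G_{\cT,j}\phi_{jk}}{\phi_{jk'}}$ equals $\nu_{jk}>0$ if $k=k'$, and zero otherwise. Apply Lemma \ref{lem3} to the surfaces with $f_a=\varphi_a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Lemma \ref{lem1} gives $\hE\|\heps\|^2\pto\E\|\eps\|^2\ge\nu_1>0$. Also $D=\Delta^\#+\kappa^{-1/2}W^\#$ with $\|W^\#\|=O_p(1)$. The term added to $\TM$ is therefore $O_p(\kappa^{-1/2})$ under $H_0$, and tends to infinity in probability under $H_1$. So $T^+\dto Q_R$ under $H_0$, and $T^+\pto\infty$ under $H_1$.

Since $R$ has a positive eigenvalue, $F_R$ is continuous. If $R'\to R$, then $Z^\top R'Z\to Z^\top RZ$, so $F_{R'}\to F_R$ pointwise. The convergence is uniform, because these are distribution functions and the limit is continuous. As $\widehat R\pto R$ by Lemma \ref{lem3}, we obtain $F_{\widehat R}(T^+)=F_R(T^+)+o_p(1)$. This tends in law to the uniform distribution under $H_0$, and in probability to one under $H_1$. Apply $F_I^{-1}$.
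\end{proof}

\subsection*{Proofs of the remarks}

\begin{proof}[Proof of Remark \ref{rem1}]
The divisors $n_m-1$ change $\widehat\Sigma$ by $O_p(1/n)$. Centring at the true mean replaces $\heps_i$ by $\eps_i^\#$. The proof of Lemma \ref{lem1} uses the residuals only through the $O(r_n^2)$ bound in \eqref{res}, which $\eps_i^\#$ satisfies by \eqref{grid}.

Let $y$ denote either kind of residual. The Riemann sum of YZLYL is
\[
\sum_{l=2}^Ny(s_l,t)\widehat\psi_j(s_l)(s_l-s_{l-1})
=\{1+O(N^{-1})\}\big\{y[\widehat\psi_j](t)-N^{-1}y(s_1,t)\widehat\psi_j(s_1)\big\}.
\]
The quantity $\hE\|y(s_1,\cdot)\|^2$ has bounded expectation. For $y=\heps$ it equals $\widehat G_{\cS}(s_1,s_1)$, which is at least $\widehat\nu_j\widehat\psi_j(s_1)^2$. Since $\widehat\nu_j\pto\nu_j>0$, it follows that $\widehat\psi_j(s_1)=O_p(1)$. The score curves thus change by $O_p(N^{-1})$ in root mean square. By Cauchy--Schwarz, $\widehat G_{\cT,j}$ and its trace change by $O_p(N^{-1})$, which is absorbed in $O_p(r_n)$.
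\end{proof}

\begin{proof}[Proof of Remark \ref{rem2}]
The traces $\tr\widehat G_{\cS}=\hE\|\heps\|^2$ and $\tr\widehat G_{\cT,j}=\hE\|\heps[\widehat\psi_j]\|^2$ are bilinear averages, so they are consistent by Lemma \ref{lem1}. The retained eigenvalues are consistent by Lemma \ref{lem2}. Hence, with probability tending to one, each of the finitely many fractions that determine $J,K_1,\dots,K_J$ lies on the same side of the threshold as its limit.
\end{proof}

\end{document}
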